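\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{condition}{Condition}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\setlist[enumerate,1]{label=(\alph*),leftmargin=*}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PX}{\mathbb P_X}
\newcommand{\vx}{\mathbf x}
\newcommand{\vz}{\mathbf z}
\newcommand{\fs}{f^{\star}}
\newcommand{\calK}{\mathcal K}
\newcommand{\Js}{J_{\star}}
\newcommand{\Nor}{\mathbf N}

\title{Smoothing Is Unavoidable in Nonparametric\\
Quantile Learning with Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
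Quantile regression over networks often uses a convolution-smoothed check loss, with the
smoothing regarded as a computational device. We show that limited communication forces it.
We study kernel quantile regression with $N$ observations held by agents that each send at most
$U$ bits and receive at most $B$ bits. For kernels with sufficiently many independent features,
every interactive protocol on every network incurs a smoothing bias. When the agents are linked to
a hub and hold one observation each, we determine the minimax rate for all budgets:
\[
N^{-\gamma/(\gamma+1)}+(NU)^{-\gamma/(\gamma+2)}
+\{(U+B+\log N)^{\gamma}\log N\}^{-(\beta+1)}\,.
\]
Here $\gamma$ is the regularity of the quantile function and $\beta$ that of the noise density.
The rate is exact up to constants, except in a narrow transition window where a logarithmic factor
remains, and it extends to an explicit range of larger local samples. Mean regression has no
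counterpart of the last term. With one bit per agent, the conditional mean can therefore be
learned at a polynomial rate, but a conditional quantile only at a logarithmic one. The lower
bound uses complex hypercontractivity to show that a short exchange of messages acts as a Gaussian
low-pass filter. The matching algorithms simulate such a filter and then deconvolve it.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many networks that collect data consist of a large number of small agents, each able to exchange
only short messages. For regression on the mean, the cost of this restriction is well understood.
Shorter messages raise the variance, and additional agents make up for the loss
\citep{zhu2018,szabo2020,barnes2020,cai2022,yuan2025}. Quantile regression (QR) has the same
pooled-data rate as mean regression under standard conditions, so one might expect the same
trade-off. Its estimating equation, however, depends on the sign of the residual $y-f(\vx)$. In a
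network the observation $(\vx,y)$ and the current fit $f$ are in different places, and the
residual has to be computed by communication.

Distributed QR methods resolve this by sending the whole fit to each agent
\citep{tan2022,chang2026}. For QR in a reproducing kernel Hilbert space (RKHS), \citet{chang2026}
represent the fit by $L$ shared random features and smooth the check loss with a bandwidth $h$
\citep{fernandes2021,he2023}. They show that the full-kernel rate survives when $L$ is large and
$h$ is small. Their conditions are sufficient for one estimator, and $L$ is at least the effective
dimension of the problem. Three questions remain. Must each agent handle that many numbers? Can
more agents compensate for shorter messages? Is the smoothing bias a property of the method or of
the problem?

We answer these questions with a minimax theorem. Let $\gamma=2r\alpha$, where $r$ is the source
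exponent and $\alpha$ the rate of eigenvalue decay. An agent that exchanges $S$ bits can take part
in computing a residual only up to an error of order $S^{-\gamma/2}$. At best this error is
Gaussian, in which case the protocol has in effect smoothed the check loss. Deconvolution reduces
the bandwidth by a factor $\sqrt{\log N}$, and we prove that no protocol does better. Short
messages thus create a bias that polynomially many agents cannot remove. Quantiles become as easy
as means once $S$ reaches a threshold. Under the noise condition of \citet{chang2026}, this
threshold is the \emph{square root} of the number of coefficients being estimated.

The closest earlier lower bound is that of \citet{dagan2020}. Answering a question of
\citet{smith2017}, they proved that non-interactive protocols with private or short messages need
exponentially many samples for large-margin classification and for certain convex losses.
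\citet{wang2020} give non-interactive upper bounds by smoothing and polynomial approximation.
These results concern one-round protocols and worst-case distributions, and do not identify a
rate of convergence. Ours hold for a well-specified model with smooth noise and a known design.
They allow any number of rounds, quantify how much feedback is needed, and are sharp. Our key
inequality belongs to the study of the gap-Hamming problem \citep{chakrabarti2012}, where
\citet{rao2022} proved Gaussian-type Fourier decay for inner products on large rectangles. We need
a weighted version summed over a whole protocol, and derive it from the inequality of
\citet{beckner1975}; \citet{changli2026} also use imaginary noise to obtain bilinear inequalities
on the cube. The oscillating alternative in our proof and the deconvolution kernel in our
algorithms come from the measurement error literature
\citep{stefanski1990,fan1991,wang2012,dattner2016}. There the measurement error is assumed. Here
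we prove that any protocol creates it.

Section~\ref{sec:method} sets up the problem and gives an algorithm with feedback, and
Section~\ref{sec:oneshot} gives one without. Section~\ref{sec:theory} states the lower bounds, the
upper bounds and the resulting minimax rate, together with their limitations. The supplementary
material at the end contains every proof.

\emph{Notation.} We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean norm, and
$\|\cdot\|_2$ for the norm of $L^2(\PX)$. Logarithms are natural and $N\ge2$. The constants $c$ and
$C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\tau$, the constants in
Conditions~\ref{c:cap}--\ref{c:rich}, and the exponents $\nu$ and $\delta$ where these appear.

\section{Nonparametric Quantile Regression under Bit Budgets}\label{sec:method}

\subsection{Problem Formulation}

Each of $m$ agents holds $n$ observations, and all $N=mn$ are i.i.d.\ copies of $(\vx,y)$ with
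$\vx\sim\PX$. For a fixed $\tau\in(0,1)$, the target is the conditional quantile
$\fs(\vx)=Q_\tau(y\,|\,\vx)$. We put $\varepsilon=y-\fs(\vx)$.

The network is any graph on the agents and one further node, the \emph{hub}, which has no data and
no budget. The hub may be isolated, so fully decentralized networks are included. A protocol is a
finite sequence of one-bit transmissions along edges, in an order fixed in advance. Each bit is a
function of the sender's data, the bits it has received, and unlimited shared randomness. Every
agent sends at most $U\ge1$ bits and receives at most $B\ge0$ bits. The estimator $\hat f$ may
depend on the shared randomness and on all bits sent anywhere in the network. Our algorithms use
only links between the agents and the hub. Set
\[
S=U+B\,,\qquad \Js=\min\{N^{1/(\gamma+1)},\,(NU)^{1/(\gamma+2)}\}\,.
\]

The kernel $k$ and the design $\PX$ are known. Let $\mathcal T$ be the integral operator of $k$,
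with eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenfunctions $e_\ell$. The constants
$C_1$, $r$ and $\gamma=2r\alpha>1$ are those of Conditions~\ref{c:cap} and \ref{c:source} below.
Put $J=\lceil\Js\rceil$, $R=C_1^r$ and
\[
\phi=(e_1,\ldots,e_J)^\top,\qquad f_\theta=\theta^\top\phi\,,\qquad
\Theta=\Big\{\theta\in\R^J:\sum_{\ell\le J}\ell^\gamma\theta_\ell^2\le R^2\Big\}\,.
\]
If $\mathcal T$ has rank less than $J$, the surplus coordinates are omitted throughout.

\subsection{Convolution Smoothing through a Short Message}

Suppose that a sender knows a law $P$, and that a receiver knows only a reference law $Q$. Let
$w=\mathrm dP/\mathrm dQ$. From the shared randomness, both generate $\vz_1,\ldots,\vz_{2^b}$
i.i.d.\ from $Q$. The sender draws an index $I$ with probability proportional to $w(\vz_I)$,
transmits it in $b$ bits, and records $\bar w=2^{-b}\sum_iw(\vz_i)$. We call this the \emph{$b$-bit
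sampler}. It is the importance sampling code of \citet{havasi2019}; see also
\citet{chatterjee2018}. Multiplying by $\bar w$ makes it exactly unbiased for expectations under
$P$. We use it to deliver a residual plus $\Nor(0,\sigma^2)$ noise.

Part of this noise can be removed. Fix a function $K$ whose Fourier transform $\hat K$ is real,
even and smooth, equals one on $[-1/2,1/2]$, and vanishes outside $[-1,1]$. For $\kappa\ge1$, let
$K_\kappa$ have Fourier transform $\hat K(t)e^{\kappa t^2/2}$. Write $\calK(z)=\int_{-\infty}^zK$
and $\calK_\kappa(z)=\int_{-\infty}^zK_\kappa$. Since $K_\kappa*\Nor(0,\kappa)=K$,
\begin{equation}\label{e:deconv}
\E\,\calK_\kappa\{(z+\sigma\zeta)/h\}=\calK(z/h)\qquad
\text{for } \zeta\sim\Nor(0,1) \text{ and } h=\sigma/\sqrt\kappa\,.
\end{equation}
A noisy residual therefore gives an unbiased gradient of the check loss smoothed at bandwidth $h$.
A larger $\kappa$ reduces $h$ but inflates the variance exponentially.

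\subsection{Random Feature Encoding of Vectors}

To transmit $g\in\R^J$ in $b$ bits, given a common bound $\varrho\ge\|g\|$, draw shared
independent $\zeta_i\sim\Nor(0,\mathbf I_J)$ and $\zeta_i'\sim\Nor(0,1)$. The sender transmits the
signs $s_i$ of $g^\top\zeta_i+(\varrho^2-\|g\|^2)^{1/2}\zeta_i'$ for $i\in[b]$. The receiver forms
$\hat g=\varrho\sqrt{\pi/2}\,b^{-1}\sum_is_i\zeta_i$. This \emph{sign encoder} is a standard
random projection device \citep[cf.][]{kremer1999}. As $\E s_i\zeta_i=\sqrt{2/\pi}\,g/\varrho$,
\begin{equation}\label{e:sign}
\E\hat g=g\,,\qquad \operatorname{Cov}(\hat g)\preceq\frac{\pi\varrho^2}{2b}\,\mathbf I_J\,.
\end{equation}

\subsection{Implementation via Smoothed Stochastic Gradients}

Let $C_2=\gamma/2+R^2+C_1\gamma/(\gamma-1)$ and $D=\lceil(B\log2+\kappa)/C_2\rceil$. For
$\ell\le J$, define
\[
v_\ell=\max(\ell,D)^{-\gamma}/D\,,\quad q_\ell=\ell^{-\gamma}/D\,,\quad
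P_\theta=\bigotimes_\ell\Nor(\theta_\ell,v_\ell)\,,\quad Q=\bigotimes_\ell\Nor(0,q_\ell)\,.
\]
Put $\sigma^2=C_1\gamma D^{-\gamma}/(\gamma-1)$ and $h=\sigma/\sqrt\kappa$. We will check that
$\sigma^2(\vx):=\sum_\ell v_\ell e_\ell^2(\vx)\le\sigma^2$. On receiving a vector $\vz$, an agent
computes from its own observations
\begin{equation}\label{e:g}
g=\frac1n\sum_i\bigg[\calK_\kappa\bigg(
\frac{f_{\vz}(\vx_i)+\{\sigma^2-\sigma^2(\vx_i)\}^{1/2}\zeta_i-y_i}{h}\bigg)-\tau\bigg]\phi(\vx_i)\,,
\end{equation}
with fresh standard normal $\zeta_i$. Then $\|g\|\le\bar\varrho:=(1+\int|K_\kappa|)\sqrt{C_1J}$.
Let $\varrho$ be the smallest of the levels $2^{-i}\bar\varrho$, $0\le i\le\lceil\log_4n\rceil$,
that is at least $\|g\|$. If naming a level would take more than $U/2$ bits, let
$\varrho=\bar\varrho$ instead. Algorithm~\ref{a:one} combines these steps, with step sizes
$\eta_j$ given in Lemma~\ref{l:sgd}. When $B=0$ it needs no feedback.

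\begin{algorithm}[!ht]
\caption{Smoothed Gradient Algorithm with Feedback.}\label{a:one}
\small
\begin{enumerate}[label=\arabic*:,nosep,leftmargin=2em]
\item \textbf{Initialization}: $\theta^{(0)}=0$.
\item \textbf{for} $j=1,\ldots,m$, with fresh shared randomness, \textbf{do}
\item \quad The hub runs the $B$-bit sampler for $(P_{\theta^{(j-1)}},Q)$ with agent $j$ and keeps $\bar w$;
\item \quad Agent $j$ computes \eqref{e:g} at $\vz=\vz_I$, names $\varrho$, and spends its
remaining bits on the sign encoder;
\item \quad The hub sets $\hat G=\bar w\hat g$ and projects $\theta^{(j-1)}-\eta_j\hat G$ onto
$\Theta$ to obtain $\theta^{(j)}$.
\item \textbf{Output}: $\hat f=f_{\theta^{(m)}}$.
\end{enumerate}
\end{algorithm}

\section{A One-shot Algorithm without Feedback}\label{sec:oneshot}

\subsection{Smoothing the Observation}

When $n=1$, the noise can be added to the observation instead of the fit. Suppose that
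$U\ge C\log N$ for a large $C$. Put $b=\lfloor U/4\rfloor$, $D=\lfloor b\log2/C_2\rfloor$,
$\sigma^2=R^2D^{-\gamma}$, $h=\sigma/\sqrt\kappa$, and
\[
P_{\vx}=\bigotimes_{\ell\le J}\Nor\big(e_\ell(\vx),(\ell/D)^\gamma\big)\,,\qquad
Q=\bigotimes_{\ell\le J}\Nor\big(0,\max(1,\ell/D)^\gamma\big)\,.
\]
Let $A_0=R(C_1\sum_{\ell\ge1}\ell^{-\gamma})^{1/2}$, which will bound $|f_\theta|$ on $\Theta$.
Each of the four items sent in Algorithm~\ref{a:two} takes at most $U/4$ bits.

\begin{algorithm}[!ht]
\caption{One-shot Smoothed Gradient Algorithm.}\label{a:two}
\small
\begin{enumerate}[label=\arabic*:,nosep,leftmargin=2em]
\item Each agent sends the hub: the index $I$ of the $b$-bit sampler for $(P_{\vx},Q)$; an unbiased
random rounding $\hat w$ of $\min(\bar w,N^2)$ to an adjacent integer; the response clipped to
$[-A_0-1,A_0+1]$ and rounded to a grid of width $h^{\beta+2}$, denoted by $y'$; and a $b$-bit sign
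encoding $\hat\phi$ of $\phi(\vx)$ with $\varrho=\sqrt{C_1J}$.
\item The hub performs the projected updates of Algorithm~\ref{a:one}. At the current $\theta$ it
draws $\zeta\sim\Nor(0,1)$ and uses
\[
\hat G=\hat w\bigg[\calK_\kappa\bigg(\frac{\theta^\top\vz_I+
\{\sigma^2-\sum_\ell\theta_\ell^2(\ell/D)^\gamma\}^{1/2}\zeta-y'}{h}\bigg)-\tau\bigg]\hat\phi\,.
\]
\end{enumerate}
\end{algorithm}

\subsection{Comparison with Competing Methods}

Table~\ref{t:one} previews the results of Section~\ref{sec:theory}. Its first row covers any
method whose output lies in an $L$-dimensional space chosen independently of the data, such as
those of \citet{chang2026}. For this bound, take the $d=2L$ orthonormal functions $\xi_k$ of
Condition~\ref{c:rich}. Their average squared distance from the space is at least $1/2$, and each
$cd^{-\gamma/2}\xi_k$ is an admissible $\fs$. Our algorithms avoid this limit because the
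approximation is drawn afresh for each agent. Its error is then noise, and only a higher-order
bias remains. They deliver the estimator to the hub alone, whereas consensus methods deliver it to
every agent.

\begin{table}[!ht]
\centering
\caption{Message sizes and risks, with $\kappa=1$ in both algorithms.}\label{t:one}
\begin{tabular}{@{}lccl@{}}
\toprule
Method & Sent & Received & Risk\\
\midrule
QR, shared basis & $L$ numbers & $L$ numbers & $\gtrsim L^{-\gamma}$\\
QR, Algorithm~\ref{a:one} & $U$ bits & $B$ bits & $\lesssim\Js^{-\gamma}+(B+1)^{-\gamma(\beta+1)}$\\
QR, Algorithm~\ref{a:two} & $U$ bits & none & $\lesssim\Js^{-\gamma}+U^{-\gamma(\beta+1)}$\\
Mean regression & $U$ bits & none & $\lesssim\Js^{-\gamma}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Lower Bounds over Arbitrary Networks}

The following conditions specify the model.

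\begin{condition}[Capacity]\label{c:cap}
For some $\alpha>1$ and $C_1\ge1$, $\mu_\ell\le C_1\ell^{-\alpha}$ and
$\sup_{\vx}\sum_{i\le\ell}e_i^2(\vx)\le C_1\ell$ for all $\ell$.
\end{condition}

\begin{condition}[Source]\label{c:source}
For some $r\in[1/2,1]$, $\fs=\mathcal T^rg^\star$ with $\|g^\star\|_2\le1$.
\end{condition}

\begin{condition}[Conditional density]\label{c:dens}
For an integer $\beta\ge1$ and every $\vx$, the density $f_{\varepsilon|\vx}$ is $\beta$ times
continuously differentiable. It satisfies $f_{\varepsilon|\vx}\le\bar f$ and
$|f^{(\beta)}_{\varepsilon|\vx}|\le l_0$ on $\R$, and $f_{\varepsilon|\vx}\ge\underline f>0$ on
$[-M_1,M_1]$, where $0<M_1\le1$.
\end{condition}

Conditions~\ref{c:source} and \ref{c:dens} with $\beta=1$ are those of \citet{chang2026}. The
second part of Condition~\ref{c:cap} is an embedding condition \citep[cf.][]{fischer2020}, which
holds for bounded eigenfunctions. Suprema below are over the laws of $y$ given $\vx$ that satisfy
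Conditions~\ref{c:source} and \ref{c:dens}. For the lower bounds we take $\underline f$ small and
$\bar f,l_0$ large, depending only on $(\tau,\beta)$, and we need one further condition.

\begin{condition}[$d$ independent features]\label{c:rich}
The constant function is an eigenfunction of $\mathcal T$ with eigenvalue at least $1/C_1$. There
are $d$ further eigenfunctions $\xi_1,\ldots,\xi_d$ of unit norm, with eigenvalues at least
$d^{-\alpha}/C_1$, that are independent, symmetric and bounded by $C_1$ under $\PX$.
\end{condition}

Here are two examples, with $C_1$ depending only on $\alpha$.
\begin{enumerate}
\item Let $\PX$ be uniform on $[0,1]^p$, $p\le\infty$, and let
$k(\vx,\vx')=1+\sum_{i\le p}i^{-\alpha}\cos\{2\pi(x_i-x_i')\}$. Condition~\ref{c:cap} holds, and
Condition~\ref{c:rich} holds for every $d\le p$ with $\xi_i=\sqrt2\cos(2\pi x_i)$.
\item Let $k(\vx,\vx')=\exp(-\|\vx-\vx'\|^2/2)$ be the Gaussian kernel. Let $\PX$ be uniform on
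$\{\pm\rho\}^d$, where $d\ge2$ and $\tanh\rho^2=d^{-\alpha}$. The eigenfunctions are the Walsh
functions, and those of degree $i$ have eigenvalue $(1+d^{-\alpha})^{-d}d^{-\alpha i}$. At most
$2d^i$ of them have degree at most $i$, so Conditions~\ref{c:cap} and \ref{c:rich} hold.
\end{enumerate}

\begin{thm}[Unavoidable smoothing bias]\label{t:floor}
Let $d=\lceil C_0(S+n^{1/(\gamma+1)}+\log N)\rceil$ for a sufficiently large constant $C_0$, and
suppose that Condition~\ref{c:rich} holds for this $d$. Then, for every network and protocol,
\[
\sup\E\|\hat f-\fs\|_2^2\ \ge\ \sup\E\Big\{\int(\hat f-\fs)\,\mathrm d\PX\Big\}^2
\ \gtrsim\ (d^{\gamma}\log N)^{-(\beta+1)}\,.
\]
This remains true if the suprema are restricted to laws with $|y|\le6$.
\end{thm}

The bound is the squared bias $h^{2(\beta+1)}$ of smoothing at bandwidth
$h=d^{-\gamma/2}/\sqrt{\log N}$. It already applies to the single number
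$\int\fs\,\mathrm d\PX$. Estimating that number at the root-$N$ rate thus requires
$d\gtrsim N^{1/\{\gamma(\beta+1)\}}(\log N)^{-1/\gamma}$. By contrast, $O(\log N)$ bits per link of
a spanning tree suffice for $\E y$ when $y$ is bounded.

The proof bounds the power of a test. It therefore also covers an estimator held by an agent that
uses its own raw data, since announcing the test costs one more bit. The budget enters only
through the number $2^S$ of possible records of what an agent sends and receives. In a
communication-censored protocol, an agent may place its $S$ bits adaptively among $T$ slots, and
the theorem then holds with $S\log_2(2T+1)$ in place of $S$. The main step is the following lemma.

\begin{lem}[Protocols are low-pass filters]\label{l:filter}
Let $s$ and $u$ be independent and uniform on $\{\pm1\}^d$. Let
$a_\varpi,c_\varpi:\{\pm1\}^d\to[0,1]$ be indexed by at most $2^S$ values of $\varpi$, with
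$\sum_\varpi a_\varpi(s)c_\varpi(u)\le1$ everywhere. Let $0<\bar\omega\le\pi/4$,
$|\omega_k|\le\bar\omega$ and $q=1/\cos^2\bar\omega$. Then, for every function $L\ge0$,
\[
\sum_\varpi\Big|\E\Big\{a_\varpi(s)c_\varpi(u)L(u)\,e^{\mathrm i\sum_k\omega_ks_ku_k}\Big\}\Big|
\le 2^{S\sin^2\bar\omega}\{\E L^q(u)\}^{1/q}\prod_{k=1}^d\cos\omega_k\,.
\]
\end{lem}

Take $L=1$, $\omega_k=t/\sqrt d$ and $S\le d/2$. Given the transcript of any $S$-bit protocol, the
characteristic function of $s^\top u/\sqrt d$ then has average modulus at most $e^{-ct^2}$ for
$|t|\le\pi\sqrt d/4$. The variance terms follow from a known argument \citep{barnes2020}, which we
include for completeness.

\begin{thm}\label{t:var}
If Condition~\ref{c:rich} holds for $d=\lceil\Js\rceil$, then
$\sup\E\|\hat f-\fs\|_2^2\gtrsim\Js^{-\gamma}$ for every network and protocol.
\end{thm}

\subsection{Statistical Analysis of the Algorithms}

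\begin{thm}\label{t:up}
Suppose that Conditions~\ref{c:cap}--\ref{c:dens} hold, that $n\le m^\nu$ for a fixed $\nu$, and
that $1\le\kappa\le1+(\log m)/6$.
\begin{enumerate}
\item If $n\le\min(U,B+1)^{\gamma+1}$, then Algorithm~\ref{a:one} satisfies
\[
\E\|\hat f-\fs\|_2^2\lesssim e^{3\kappa}\Js^{-\gamma}+\{(B+\kappa)^\gamma\kappa\}^{-(\beta+1)}\,.
\]
\item If $n=1$ and $U\ge C\log N$, then Algorithm~\ref{a:two} satisfies the same bound with $U$ in
place of $B$.
\end{enumerate}
\end{thm}

No moment of $y$ is required. The sampler takes time exponential in the message length. For
$\beta=1$, part (a) of the next result avoids this at a logarithmic cost in bits. Part (b) records
the elementary benchmark for the mean.

\begin{prop}\label{p:extra}
Suppose that Condition~\ref{c:cap} holds.
\begin{enumerate}
\item Assume Conditions~\ref{c:source} and \ref{c:dens} with $\beta=1$. Let $D\ge2$ be an integer
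with $n\le\min\{U^{\gamma+1},D^{\gamma+1},m^\nu\}$. A protocol that uses polynomially many
arithmetic operations, and in which each agent receives $O(D\log D)$ bits, has risk
$O(\Js^{-\gamma}+D^{-2\gamma})$.
\item If $n=1$, $|y|\le6$ and $\E(y\,|\,\vx)$ satisfies Condition~\ref{c:source}, then
$\E(y\,|\,\vx)$ can be estimated with $B=0$ and risk $O(\Js^{-\gamma})$.
\end{enumerate}
\end{prop}

\subsection{The Minimax Rate}

Let $\mathcal R=\inf\sup\E\|\hat f-\fs\|_2^2$, where the infimum is over protocols on a network in
which every agent is adjacent to the hub. Define
\[
\mathcal R^\star=N^{-\gamma/(\gamma+1)}+(NU)^{-\gamma/(\gamma+2)}
+\{(U+B+\log N)^\gamma\log N\}^{-(\beta+1)}\,.
\]

\begin{thm}\label{t:main}
Suppose that Condition~\ref{c:cap} holds, and that Condition~\ref{c:rich} holds for all
$d\le C\Js$ with $C$ sufficiently large. Assume either that $n=1$, or that $U\le B$ and
$n\le\min(U^{\gamma+1},m^\nu)$. Fix $\delta>0$.
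\begin{enumerate}
\item If $S\ge\Js^{1/(\beta+1)}$, then $\mathcal R\asymp\mathcal R^\star\asymp\Js^{-\gamma}$.
\item If $S\le N^{-\delta}\Js^{1/(\beta+1)}$, then
$\mathcal R\asymp\mathcal R^\star\asymp\{(S+\log N)^\gamma\log N\}^{-(\beta+1)}$.
\item For all budgets,
$\mathcal R^\star\lesssim\mathcal R\lesssim(\log N)^{\beta+1}\mathcal R^\star$.
\end{enumerate}
\end{thm}

The theorem applies to example (a) when $p\ge C\Js$. By example (b), the same proof gives the same
rate for the Gaussian kernel, in the worst case over designs and dimensions that satisfy
Condition~\ref{c:cap}.

With $n=U=1$ and $B$ bounded, $\mathcal R\asymp(\log N)^{-(\gamma+1)(\beta+1)}$. Reaching squared
error $\epsilon^2$ then takes $\exp\{\Theta(\epsilon^{-2/\{(\gamma+1)(\beta+1)\}})\}$ agents for a
quantile, against $O(\epsilon^{-2(\gamma+2)/\gamma})$ for the mean of a bounded response. The gap
closes once $S\ge\Js^{1/(\beta+1)}$, and Theorem~\ref{t:floor} shows that this budget is necessary
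up to a factor $(\log N)^{1/\gamma}$. For $n=1$, a received bit and a sent bit are equally useful
against the bias, while only sent bits reduce the variance.

The threshold also explains the bandwidth condition $h^2\le\lambda^r$ of \citet{chang2026}. Take
$\beta=1$ and the regularization level $\lambda=\Js^{-\alpha}$, whose effective dimension is of
order $\Js$ when $\mu_\ell\asymp\ell^{-\alpha}$. At the bandwidth $h=S^{-\gamma/2}$ that
communication imposes, their condition reads $S\ge\sqrt{\Js}$. It is thus necessary for every
method, up to logarithms.

The results have two limitations. First, Condition~\ref{c:rich} describes covariates with many
relevant coordinates, and we make no such claim for smooth kernels in a fixed low dimension.
Second, Theorems~\ref{t:floor} and \ref{t:var} hold for all $n$, but we do not determine the rate
for $n>1$ outside the range of Theorem~\ref{t:main}.

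\appendix
\section*{Supplementary Material}

\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma~\ref{l:filter}}

We use the following result of \citet[Lemmas 1 and 2]{beckner1975}. Let $1<q\le2$ and
$q'=q/(q-1)$. For $F:\{\pm1\}^d\to\mathbb C$ and $\rho_k=\pm\sqrt{q-1}$, the function
$TF(s)=\E_u\{F(u)\prod_k(1+\mathrm i\rho_ks_ku_k)\}$ satisfies $\|TF\|_{q'}\le\|F\|_q$, with norms
taken under the uniform measure. Since $T$ is affine in each $\rho_k$, the inequality holds
whenever $|\rho_k|\le\sqrt{q-1}$.

Now $e^{\mathrm i\omega_ks_ku_k}=\cos\omega_k\,(1+\mathrm i\tan\omega_k\,s_ku_k)$, and
$|\tan\omega_k|\le\tan\bar\omega=\sqrt{q-1}\le1$. By H\"older's and Beckner's inequalities, the term
indexed by $\varpi$ is at most $\prod_k\cos\omega_k$ times
\[
\|a_\varpi\|_q\,\|c_\varpi L\|_q\le\big[\E\{a_\varpi(s)c_\varpi(u)L^q(u)\}\big]^{1/q}\,.
\]
The expectations on the right sum to at most $\E L^q$. By H\"older's inequality, their $1/q$-th
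powers sum to at most $2^{S(1-1/q)}(\E L^q)^{1/q}$. Finally, $1-1/q=\sin^2\bar\omega$. \qed

\subsection{Proof of Theorem~\ref{t:floor}}

\emph{Step 1: two families of laws.} Fix a smooth density $p_0$ that is positive on $(-5,5)$, zero
elsewhere, and has $\tau$-th quantile $0$. Let $F_0$ be its distribution function and
$p_{\min}=\min_{[-4,4]}p_0$. Fix a smooth $\chi$ that equals one on $[-2,2]$ and vanishes outside
$[-3,3]$. For $u\in\{\pm1\}^d$ and small constants $c_1,c_2>0$, put
\[
t=\frac1{\sqrt d}\sum_{k=1}^du_k\xi_k(\vx)\,,\quad a=c_1d^{-\gamma/2}\,,\quad
h=\frac{a}{2\sqrt{\log(2N)}}\,,\quad \epsilon=c_2h^{\beta+1}\,.
\]
Since $\gamma>1$, we have $h\le a\le1/2$ and $|at|\le C_1a\sqrt d\le1$. For $\iota\in\{0,1\}$, let
$P_{u,\iota}$ be the law of $(\vx,y)$ with conditional distribution function
\[
F_0(y-at)+\iota\,\epsilon\,\chi(y)\cos\{(y-at)/h\}\,.
\]
With $\omega=a/(h\sqrt d)$, the conditional densities for $\iota=1$ and $\iota=0$ differ by
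\begin{equation}\label{e:pert}
\Delta(y,t)=\operatorname{Re}\big\{\Lambda(y)\,e^{-\mathrm i\omega\sum_ku_k\xi_k}\big\}\,,\qquad
\Lambda(y)=\epsilon\,\frac{\mathrm d}{\mathrm dy}\{\chi(y)e^{\mathrm iy/h}\}\,.
\end{equation}
The $i$-th derivative of $\Lambda$ is bounded by $Cc_2h^{\beta-i}$ for $0\le i\le\beta$. On the
support of $\Lambda$ we have $|y-at|\le4$. So for small $c_2$ we have $|\Delta|\le p_{\min}/2$ and
$\int|\Lambda|\le1$, and $P_{u,1}$ is a probability law with $|y|\le6$.

Under $P_{u,0}$ the quantile function is $at$. Under $P_{u,1}$, the distribution function at
$y=at+z$ with $|z|\le1$ equals $F_0(z)+\epsilon\cos(z/h)$. This does not depend on $\vx$, equals
$\tau+\epsilon$ at $z=0$, and has slope between $p_{\min}/2$ and $2\sup p_0$. The quantile function
is therefore $at-z_0$ for a constant $z_0\asymp\epsilon$ that does not depend on $u$. Both laws
satisfy Condition~\ref{c:dens}. They satisfy Condition~\ref{c:source} because
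$a^2(C_1d^\alpha)^{2r}+C_1^{2r}z_0^2\le1$ for small $c_1,c_2$. The value of
$\int\fs\,\mathrm d\PX$ is $-\iota z_0$.

Let $u$ be uniform and let $\Pi$ be the list of all transmitted bits. We show that, for each value
of the shared randomness, the laws of $(u,\Pi)$ under $\iota=0$ and $\iota=1$ are within total
variation distance $1/2$. Le Cam's two-point argument then gives a risk of at least $z_0^2/16$, and
$z_0^2\asymp(d^\gamma\log N)^{-(\beta+1)}$ as required.

The response depends on $\vx$ only through $\xi=(\xi_1,\ldots,\xi_d)$. We may generate $\vx$ from
$\xi$ and independent randomness, and fix the latter along with the shared randomness. So we treat
$(\xi,y)$ as the observation.

\emph{Step 2: one observation says little about $u$.} Let $\bar P$ make $\xi$ and $y$ independent,
with $\xi$ as before and $y$ having density $\bar p=(1-a^2)p_0+a^2/12$ on $[-6,6]$. We claim that
\begin{equation}\label{e:chi}
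\chi^2(P_{u,\iota}\,\|\,\bar P)\le Ca^2\qquad\text{for all }u\text{ and }\iota\,.
\end{equation}
A nonnegative function with bounded second derivative satisfies
$(p_0')^2\le2p_0\sup|p_0''|$. By Taylor's formula,
\[
\{p_0(y-at)+\iota\Delta-\bar p(y)\}^2\lesssim a^2t^2p_0(y)+a^4t^4+a^4+\Delta^2\,.
\]
Divide by $\bar p$ and integrate. We have $\bar p\ge p_0/2$ and $\bar p\ge a^2/12$ on $[-6,6]$, and
$\bar p\ge p_{\min}/2$ on the support of $\Delta$. Also $\E t^2=1$, $\E t^4\le C$, and
$\Delta^2\lesssim h^{2\beta}\le a^2$. This proves \eqref{e:chi}.

\emph{Step 3: changing one observation.} Pass from $\iota=0$ to $\iota=1$ by changing the law of
one observation at a time, with the same $u$ throughout. Consider one of these $N$ changes. Let
$(\xi,y)$ be the observation changed, $Z$ the other $n-1$ observations of its agent, and $W$ the
data of all other agents. These three are independent given $u$.

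Let $\varpi$ be the record of the bits sent and received by this agent. It takes at most $2^S$
values. A value $\varpi$ occurs exactly when the agent's data produce the outgoing bits from the
incoming ones, and the rest of the network produces the incoming bits from the outgoing ones.
Write these two events as $\{(\xi,y,Z)\in A_\varpi\}$ and $\{W\in A_\varpi'\}$. The list $\Pi$ is a
function of $(\varpi,W)$. For any test $\varphi(u,\Pi)\in[0,1]$, it follows that
\[
\E\varphi=\sum_\varpi\E\{1_{A_\varpi}(\xi,y,Z)\,c_\varpi(u)\}\,,\qquad
c_\varpi(u)=\E\big\{1_{A'_\varpi}(W)\,\varphi(u,\Pi(\varpi,W))\,\big|\,u\big\}\,.
\]
Any values of $(\xi,y,Z)$ and $W$ are jointly consistent with at most one $\varpi$. Hence
$\sum_\varpi1_{A_\varpi}(\xi,y,z)c_\varpi(u)\le1$ for all arguments.

Let $L(u,z)$ be the density of $Z$ given $u$ with respect to $\bar P^{n-1}$. By \eqref{e:pert},
the change in $\E\varphi$ is at most
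\[
\int|\Lambda(y)|\int\sum_\varpi\Big|\E_{\xi,u}\big\{1_{A_\varpi}(\xi,y,z)c_\varpi(u)L(u,z)
e^{-\mathrm i\omega\sum_ku_k\xi_k}\big\}\Big|\,\bar P^{n-1}(\mathrm dz)\,\mathrm dy\,.
\]
Write $\xi_k=s_k|\xi_k|$, with uniform signs $s_k$ independent of the magnitudes. Condition on the
magnitudes and apply Lemma~\ref{l:filter} with $\omega_k=-\omega|\xi_k|$ and
$\bar\omega=C_1\omega$. This is allowed because $\omega^2=4\log(2N)/d$, so $\bar\omega\le\pi/4$
for large $C_0$. Independence and the inequality $\cos x\le1-x^2/3$ on $[-1,1]$ give
\[
\E\prod_k\cos(\omega|\xi_k|)\le e^{-d\omega^2/3}\,.
\]
With $u$ uniform and $z\sim\bar P^{n-1}$, we have $\E L=1$, and $\E L^2\le e^{Cna^2}$ by
\eqref{e:chi}. Jensen's and H\"older's inequalities yield
\[
\E_z\{\E_uL^q(u,z)\}^{1/q}\le(\E L^q)^{1/q}\le(\E L^2)^{(q-1)/q}\le e^{Cna^2\bar\omega^2}\,.
\]
The change in $\E\varphi$ is therefore at most
$\exp\{-d\omega^2/3+C_1^2\omega^2(S\log2+Cna^2)\}$. The definition of $d$ gives $S\le d/C_0$ and
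$na^2\le d/C_0$. For large $C_0$ the change is at most $e^{-d\omega^2/4}=1/(2N)$. Summing over the
$N$ changes completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:var}}

Let $\fs=\sum_{k\le d}\theta_k\xi_k$ with $|\theta_k|\le\Delta_0=C_1^{-r}d^{-(\gamma+1)/2}$, so that
Condition~\ref{c:source} holds. Let $\varepsilon$ be logistic, independent of $\vx$, and shifted to
have $\tau$-th quantile zero. Its location score $\psi$ is bounded by one. Fix the shared
randomness, and let $\mathcal I(\theta)$ be the Fisher information of $\Pi$.

Agent $j$ has score $\Psi_j=\sum_i\psi(\varepsilon_i)\xi(\vx_i)$. For unit vectors $v$, Hoeffding's
lemma gives $\E e^{xv^\top\Psi_j}\le e^{nC_1^2x^2/2}$ for all $x\in\R$. By Jensen's inequality,
$\|\E(\Psi_j\,|\,A)\|^2\le2nC_1^2\log\{1/\mathbb P(A)\}$ for every event $A$.

Given any prefix of $\Pi$, the agents' data are independent, and those of agent $j$ are
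conditioned on a set $A_j$. The conditional mean $\E(\Psi_j\,|\,A_j)$ is a martingale along $\Pi$
that moves only when agent $j$ transmits. These martingales are therefore orthogonal. At the end,
$\E\log\{1/\mathbb P(A_j)\}$ is the sum of the conditional entropies of the bits sent by agent $j$,
so it is at most $U\log2$. The score of $\Pi$ is $\sum_j\E(\Psi_j\,|\,A_j)$, whence
$\operatorname{Tr}\mathcal I(\theta)\lesssim NU$. Data processing also gives
$\operatorname{Tr}\mathcal I(\theta)\le Nd$.

By the choice of $d$, $N\min(U,d)\le d^{\gamma+2}$. Under the product of squared-cosine priors on
$[-\Delta_0,\Delta_0]^d$, the van Trees inequality \citep{gill1995} bounds the Bayes risk below by
\[
\frac{d^2}{\sup_\theta\operatorname{Tr}\mathcal I(\theta)+\pi^2d/\Delta_0^2}\gtrsim d^{-\gamma}\,.
\]
Averaging over the shared randomness completes the proof. \qed

\section{Proofs of the Upper Bounds}

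\subsection{Auxiliary Results}

Summation by parts and Condition~\ref{c:cap} show that, for every nonincreasing summable sequence
$b_\ell\ge0$,
\begin{equation}\label{e:abel}
\sum_\ell b_\ell e_\ell^2(\vx)\le C_1\sum_\ell b_\ell\,.
\end{equation}
The coefficients of $\fs$ satisfy $\sum_\ell\ell^\gamma(\theta^\star_\ell)^2\le R^2$. By
\eqref{e:abel} and the Cauchy--Schwarz inequality, $|\fs|\le A_0$ and $|f_\theta|\le A_0$ on
$\Theta$. We will also use $\sum_{\ell\ge1}\max(\ell,D)^{-\gamma}\le D^{1-\gamma}\gamma/(\gamma-1)$,
which with \eqref{e:abel} gives $\sigma^2(\vx)\le\sigma^2$ in Algorithm~\ref{a:one}.

Let $F_{\vx}$ be the conditional distribution function of $\varepsilon$.

\begin{lem}\label{l:kernel}
We have $\int(1+|v|)|K_\kappa(v)|\,\mathrm dv\lesssim e^\kappa$. For all $z$ and $\vx$,
\[
\big|\E[\calK\{(z-\varepsilon)/h\}\,|\,\vx]-F_{\vx}(z)\big|\lesssim h^{\beta+1}\,,\qquad
\big|\E[\calK_\kappa\{(z-\varepsilon)/h\}\,|\,\vx]-\tau\big|\lesssim e^\kappa(|z|+h)\,.
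\]
\end{lem}

\begin{proof}
The Fourier transform of $K_\kappa$ is supported in $[-1,1]$. It and its first three derivatives
are $O(\kappa^3e^{\kappa/2})$, so $|K_\kappa(v)|\lesssim e^\kappa(1+|v|)^{-3}$. The first
expectation equals $\int K(v)F_{\vx}(z-hv)\,\mathrm dv$. The function $K$ decays rapidly,
integrates to one, and has vanishing moments of all positive orders. Taylor's formula gives the
first bound. For the second, use the same representation with $\int K_\kappa=1$ and
$|F_{\vx}(z-hv)-\tau|\le\bar f(|z|+h|v|)$.
\end{proof}

\begin{lem}\label{l:sampler}
The $b$-bit sampler satisfies $\E\{\bar wF(\vz_I)\}=\E_PF$ for $P$-integrable $F$, and
\[
\E\{\bar w^2F(\vz_I)\}\le\E_PF+2^{-b}\,\E_Q(w^2F)\qquad\text{for }F\ge0\,.
\]
If $P=\bigotimes\Nor(\theta_\ell,v_\ell)$ and $Q=\bigotimes\Nor(0,q_\ell)$ with $v_\ell\le q_\ell$,
then
\[
\E_Qw^2\le\prod_\ell(q_\ell/v_\ell)^{1/2}\exp\Big(\sum_\ell\theta_\ell^2/q_\ell\Big)\,.
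\]
The law $P'\propto w^2Q$ is then Gaussian, with variances at most $v_\ell$ and means within
$|\theta_\ell|v_\ell/q_\ell$ of $\theta_\ell$.
\end{lem}

\begin{proof}
Given the candidates, $\bar wF(\vz_I)$ has mean $2^{-b}\sum_iw(\vz_i)F(\vz_i)$. This proves the
first identity. It also shows that $\E\{\bar w^2F(\vz_I)\}=\E\{\bar w\,w(\vz_1)F(\vz_1)\}$, and
$\E(\bar w\,|\,\vz_1)\le1+2^{-b}w(\vz_1)$. In one Gaussian coordinate, completing the square gives
$\E_Qw^2=q\{v(2q-v)\}^{-1/2}\exp\{\theta^2/(2q-v)\}$. It also shows that $P'$ has mean
$\theta+\theta v/(2q-v)$ and variance $qv/(2q-v)$. Now use $2q-v\ge q$.
\end{proof}

Let $\theta^\circ\in\Theta$ consist of the first $J$ coefficients of $\fs$, so that
$\|f_{\theta^\circ}-\fs\|_2\le RJ^{-\gamma/2}$. The gradient of the population check loss is
\[
G(\theta)=\E\big[\{F_{\vx}(f_\theta(\vx)-\fs(\vx))-\tau\}\phi(\vx)\big]\,.
\]
We repeatedly use Bessel's inequality, $\|\E\{F(\vx)\phi(\vx)\}\|\le\|F\|_2$.

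\begin{lem}\label{l:sgd}
Let $n\le\min(U^{\gamma+1},m^\nu)$, $1\le\kappa\le1+(\log m)/6$, and $V=e^{3\kappa}(1+J/U)$.
Suppose that for some $b_0\ge0$, at every step and given the current $\theta\in\Theta$,
\begin{equation}\label{e:oracle}
\|\E\hat G-G(\theta)\|^2\lesssim b_0^2+J^{-\gamma}\,,\qquad
\E\|\hat G\|^2\lesssim V\big(J/n+J^{-\gamma}+\|\theta-\theta^\circ\|^2\big)\,.
\end{equation}
Put $c_0=\underline f\min\{1,M_1/(2A_0)\}$, $H=\lceil6(1+\nu)\rceil$, $t_0=\lceil CV\rceil$ with
$C$ large, and $\eta_j=4H/\{c_0(j+t_0)\}$. Then the projected iteration satisfies
$\E\|f_{\theta^{(m)}}-\fs\|_2^2\lesssim e^{3\kappa}\Js^{-\gamma}+b_0^2$.
\end{lem}

\begin{proof}
For $|z|\le2A_0$, Condition~\ref{c:dens} gives $z\{F_{\vx}(z)-\tau\}\ge c_0z^2$ and
$|F_{\vx}(z)-\tau|\le\bar f|z|$. Hence
\begin{align*}
G(\theta)^\top(\theta-\theta^\circ)
&\ge c_0\|f_\theta-\fs\|_2^2-\bar f\,\|f_\theta-\fs\|_2\|f_{\theta^\circ}-\fs\|_2\\
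&\ge\tfrac12c_0\|\theta-\theta^\circ\|^2-CJ^{-\gamma}\,.
\end{align*}
By \eqref{e:oracle},
$(\E\hat G)^\top(\theta-\theta^\circ)\ge c_0\|\theta-\theta^\circ\|^2/4-C(b_0^2+J^{-\gamma})$.
Projection onto the convex set $\Theta$ does not increase the distance to $\theta^\circ$, and
$\eta_jV$ is below any prescribed constant when $t_0/V$ is large. Therefore
$E_j=\E\|\theta^{(j)}-\theta^\circ\|^2$ satisfies
\[
E_j\le\Big(1-\frac H{j+t_0}\Big)E_{j-1}+\frac{C(b_0^2+J^{-\gamma})}{j+t_0}
+\frac{CVJ}{n(j+t_0)^2}\,.
\]
Bernoulli's inequality gives $\prod_{i=j+1}^m\{1-H/(i+t_0)\}\le\{(j+t_0)/(m+t_0)\}^H$. Thus
\[
E_m\lesssim(V/m)^H+b_0^2+J^{-\gamma}+VJ/N\,.
\]
The definition of $\Js$ gives $VJ/N\lesssim e^{3\kappa}\Js^{-\gamma}$. Since $n\le U^{\gamma+1}$,
we have $J/U\lesssim m^{1/(\gamma+2)}\le m^{1/3}$. Also $e^{3\kappa}\lesssim m^{1/2}$. Hence
$(V/m)^H\lesssim m^{-H/6}\le1/N\le\Js^{-\gamma}$.
\end{proof}

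\subsection{Proof of Theorem~\ref{t:up}}

In both parts $h^2\asymp D^{-\gamma}/\kappa$. We have $D\asymp B+\kappa$ in part (a), and
$D\asymp U\asymp U+\kappa$ in part (b). So it suffices to verify \eqref{e:oracle} with
$b_0=h^{\beta+1}$.

\emph{Part (a).} For $\vz\sim P_\theta$ and fixed $\vx_i$, the variable
$f_{\vz}(\vx_i)+\{\sigma^2-\sigma^2(\vx_i)\}^{1/2}\zeta_i$ has law
$\Nor(f_\theta(\vx_i),\sigma^2)$ and is independent of $y_i$. By \eqref{e:deconv}, \eqref{e:sign}
and Lemma~\ref{l:sampler},
\begin{equation}\label{e:mean}
\E\hat G=\E\big([\calK\{(f_\theta(\vx)-y)/h\}-\tau]\phi(\vx)\big)\,.
\end{equation}
By Lemma~\ref{l:kernel} and Bessel's inequality, this is within $Ch^{\beta+1}$ of $G(\theta)$.

For the second moment, first fix $\vz_I=\vz$. The summands in \eqref{e:g} are i.i.d., with norm at
most $\bar\varrho\lesssim e^\kappa\sqrt J$. By Lemma~\ref{l:kernel} and Bessel's inequality, their
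mean has norm $O\{e^\kappa(\|f_{\vz}-\fs\|_2+\sigma)\}$. Naming a level takes
$O\{\log\log(3n)\}$ bits. Since $n\le U^{\gamma+1}$, this exceeds $U/2$ only when $U$, and hence
$n$, is bounded. In all cases $\varrho^2\lesssim\|g\|^2+\bar\varrho^2/n$, and at least $U/2$ bits
remain for the signs. So \eqref{e:sign} gives
\begin{equation}\label{e:second}
\E(\|\hat g\|^2\,|\,\vz)\lesssim e^{2\kappa}(1+J/U)\big(J/n+D^{-\gamma}+\|f_{\vz}-\fs\|_2^2\big)\,.
\end{equation}

Next we average over the sampler. We have
$\prod_\ell(q_\ell/v_\ell)^{1/2}\le(D^D/D!)^{\gamma/2}\le e^{\gamma D/2}$ and
$\sum_\ell\theta_\ell^2/q_\ell\le R^2D$. Lemma~\ref{l:sampler} and the choice of $D$ give
$2^{-B}\E_Qw^2\le2^{-B}e^{C_2D}\lesssim e^\kappa$. Under both $P_\theta$ and $P'$,
\[
\E\|\vz-\theta\|^2\le\sum_\ell v_\ell+\sum_\ell\theta_\ell^2\min(1,\ell/D)^{2\gamma}
\lesssim D^{-\gamma}\,.
\]
Applying Lemma~\ref{l:sampler} to \eqref{e:second} now yields
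\[
\E\|\hat G\|^2\lesssim V\big(J/n+D^{-\gamma}+J^{-\gamma}+\|\theta-\theta^\circ\|^2\big)\,.
\]
It remains to absorb $D^{-\gamma}$. Let $U_0=\min(U,B+1)$, so that
$D^{-\gamma}\lesssim U_0^{-\gamma}$. If $U_0\le J$, then $U_0^{-\gamma}\le U_0/n\le J/n$. Otherwise
$U_0^{-\gamma}\le J^{-\gamma}$. This proves \eqref{e:oracle}.

\emph{Part (b).} By Lemma~\ref{l:sampler} and \eqref{e:abel}, for every $\vx$,
\[
\E_Qw^2\le\exp\{\gamma D/2+C_1D\gamma/(\gamma-1)\}\le2^b\,.
\]
Hence $\E(\bar w^2\,|\,\vx)\le2$ and $\E(\hat w^2\,|\,\vx)\le3$. The encoding $\hat\phi$ is
conditionally independent of the other factors of $\hat G$, so
$\E\|\hat G\|^2\lesssim e^{2\kappa}J(1+J/U)\le VJ$.

For $\vz\sim P_{\vx}$, the variable $\theta^\top\vz$ is normal with mean $f_\theta(\vx)$ and
variance $\sum_\ell\theta_\ell^2(\ell/D)^\gamma\le\sigma^2$. If $\hat w$ were $\bar w$, the mean of
$\hat G$ would therefore be \eqref{e:mean} with $y'$ in place of $y$. Since $|f_\theta|\le A_0$,
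replacing $y'$ by $y$ changes $\calK\{(f_\theta(\vx)-y')/h\}$ by at most
\[
\int_{|v|\ge1/h}|K(v)|\,\mathrm dv+h^{\beta+1}\sup|K|\lesssim h^{\beta+1}\,.
\]
Replacing $\bar w$ by $\hat w$ changes the mean by at most
$Ce^\kappa\sqrt J\,\E(\bar w^2)/N^2\lesssim1/N\lesssim J^{-\gamma/2}$. Together with
Lemma~\ref{l:kernel}, this proves \eqref{e:oracle}. \qed

\subsection{Proof of Proposition~\ref{p:extra}}

(a) Modify Algorithm~\ref{a:one} as follows. The hub rounds each $\theta_\ell$ with $\ell\le D$,
independently and without bias, to a grid of width $D^{-(\gamma+1)/2}$. It sends the vector
$(\ell^{\gamma/2}\theta_\ell)_{\ell>D}$ by the sign encoder, with $D$ bits and $\varrho=R$. This
takes $O(D\log D)$ bits. The agent rescales and obtains $\vz$ with $\E\vz=\theta$. By \eqref{e:sign}
and \eqref{e:abel}, for every $\vx$,
\[
\operatorname{Var}f_{\vz}(\vx)\le C_1D^{-\gamma}
+\frac{\pi R^2}{2D}\sum_{D<\ell\le J}\ell^{-\gamma}e_\ell^2(\vx)\lesssim D^{-\gamma}\,.
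\]
The agent replaces the $\calK_\kappa$ term in \eqref{e:g} by the indicator of
$\{y_i\le f_{\vz}(\vx_i)\}$ and takes $\bar\varrho=\sqrt{C_1J}$. The hub takes $\bar w=1$. Since
$|F_{\vx}''|\le l_0$, Taylor's formula and Bessel's inequality give
$\|\E\hat G-G(\theta)\|\lesssim D^{-\gamma}$. The bound \eqref{e:second} holds with $\kappa=1$, and
$\E\|\vz-\theta\|^2\lesssim D^{-\gamma}$. Absorb $D^{-\gamma}$ as before, with $U_0=\min(U,D)$, and
apply Lemma~\ref{l:sgd} with $b_0=D^{-\gamma}$.

(b) Each agent sends $y\phi(\vx)$ by the sign encoder with $\varrho=6\sqrt{C_1J}$, and the hub
averages. The average is unbiased for the first $J$ coefficients. By \eqref{e:sign}, the risk is
$O\{J^{-\gamma}+(J+J^2/U)/N\}=O(\Js^{-\gamma})$. \qed

\section{Proof of Theorem~\ref{t:main}}

The first two terms of $\mathcal R^\star$ sum to a quantity of order $\Js^{-\gamma}$. Denote the
third term by $\mathcal B$. Note that $\Js\ge N^{1/(\gamma+2)}$. We may assume that $N$ exceeds any
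fixed constant, since otherwise $\mathcal R\asymp\mathcal R^\star\asymp1$ by Theorem~\ref{t:var}
and the estimator $\hat f=0$.

Theorem~\ref{t:var} gives $\mathcal R\gtrsim\Js^{-\gamma}$, which implies
$\mathcal R\gtrsim\mathcal B$ if $S>\Js$. If $S\le\Js$, then Theorem~\ref{t:floor} applies and gives
$\mathcal R\gtrsim\mathcal B$, because $n^{1/(\gamma+1)}\le U\le S$. Hence
$\mathcal R\gtrsim\mathcal R^\star$.

For the upper bounds, use Theorem~\ref{t:up}(a) if $B\ge U$. If $U>B$, then $n=1$; use
Theorem~\ref{t:up}(b) when $U\ge C\log N$, and Theorem~\ref{t:up}(a) otherwise. This gives
\begin{equation}\label{e:final}
\mathcal R\lesssim e^{3\kappa}\Js^{-\gamma}+\{(S+\kappa)^\gamma\kappa\}^{-(\beta+1)}
\end{equation}
whenever $S\ge2C\log N$ or $\kappa\asymp\log N$. Taking $\kappa=1$ proves (a).

For (b), let $\delta_0=1/\{2(\gamma+2)(\beta+1)\}$ and $\delta_1=\min(\delta,\delta_0)$. Since
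$\Js^{1/(\beta+1)}\ge N^{2\delta_0}$, we have $S+\log N\lesssim N^{-\delta_1}\Js^{1/(\beta+1)}$. It
follows that $\mathcal B\gtrsim N^{\delta_1}\Js^{-\gamma}$. Take $\kappa=1+(\delta_1/3)\log m$,
which is of order $\log N$. Both terms in \eqref{e:final} are then $O(\mathcal B)$.

For (c), the case $S\le N^{\delta_0}$ is covered by (b) with $\delta=\delta_0$. Otherwise,
\eqref{e:final} with $\kappa=1$ gives $\mathcal R\lesssim\Js^{-\gamma}+S^{-\gamma(\beta+1)}$, and
$S^{-\gamma(\beta+1)}\asymp(\log N)^{\beta+1}\mathcal B$. \qed

\end{document}
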